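# Time Fairness in Online Knapsack: A Short Proof of the Pareto-Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An online knapsack algorithm is conditionally time-fair if its decisions depend only on value density throughout a fixed fraction of its capacity. Lechowicz, Sengupta, Sun, Kamali and Hajiesmaili determined the best competitive ratio that a deterministic algorithm can achieve under this constraint. We give a short, self-contained proof of their theorem. For the lower bound, an adversary offers items along one explicit curve. Fairness is applied to a single pair of consecutive items, and the identity $\sinh t+\cosh t=e^t$ replaces the original case analysis and its three uses of Grönwall's inequality. The matching upper bound follows from a standard split into revenue and surplus, with an explicit error term for the item weights.

## 1 Introduction

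In the online knapsack problem (OKP), items arrive one at a time, and each must be packed or discarded on arrival. The classical optimal algorithm becomes more selective as the knapsack fills, so it may accept an item and later refuse an identical one. Limiting this behavior has a cost.

**Example 1.1.** *A provider sells a fixed amount of storage to clients who bid between 1 and 100 per unit. It promises to hold one flat rate while half of the storage is being sold, and may choose where that stretch begins. Without the promise, the best competitive ratio is about 5.61. With it, the best ratio is about 6.77.*

The second number comes from the main theorem of Lechowicz et al. (2024), stated below as Theorem 3.2. The optimal provider offers its flat rate at the very start. The hard part of the theorem is to exclude every other strategy, such as beginning the flat stretch later at a higher rate.

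**Precursors to this work.** The only earlier proof we know is the original one. Its lower bound describes an algorithm by its final utilization on a family of increasing instances. It distinguishes whether the least density accepted in the fair region is the minimum possible density, and splits again if it is not. Each of the three branches uses integration by parts and Grönwall's inequality. Two of them also modify the algorithm by postponing acceptances. The branches give two different Lambert $W$ bounds, which must then be compared.

We borrow two standard tools. An adversary that repeats each price until it is accepted was used for $k$-search by Lorenz et al. (2009). The split of value into revenue and surplus is common in posted pricing (Feldman et al., 2015; Eden et al., 2021). Appendix A discusses related work further.

**Our contributions.** The new ingredient is a curve of densities for the adversary that defeats every algorithm with a given fair interval. It reduces the lower bound (Theorem 4.1) to one elementary integral. We never need to know which densities the algorithm accepts in the fair region, and we never modify the algorithm. We also give a brief analysis of the matching algorithm of Lechowicz et al. (Theorem 4.2), for which we claim no new method. Neither proof relies on an outside result.

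## 2 Problem & Preliminaries

**Problem formulation.** The knapsack has capacity $1$. An instance $\mathcal I$ is a finite, nonempty sequence of items with values $v_j$ and weights $w_j>0$. The *utilization* $z_j$ is the total weight accepted before item $j$ arrives. An online algorithm must accept or reject item $j$ irrevocably, and may accept it only if $z_j+w_j\le 1$.

**Assumptions.** Every *value density* $v_j/w_j$ lies in a known interval $[L,U]$ with $L>0$, and every weight is at most $\varepsilon$.

**Competitive analysis.** Let $\mathrm{ALG}(\mathcal I)$ be the value that an algorithm accepts, and let $\mathrm{OPT}(\mathcal I)$ be the offline optimum. Write $\mathrm{CR}_\varepsilon(\mathrm{ALG})$ for the supremum of $\mathrm{OPT}(\mathcal I)/\mathrm{ALG}(\mathcal I)$ over instances with weights at most $\varepsilon$. A zero denominator gives the ratio $\infty$. As usual for OKP, guarantees refer to small weights: an algorithm is *$c$-competitive* if $\lim_{\varepsilon\to0}\mathrm{CR}_\varepsilon(\mathrm{ALG})\le c$.

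**Existing results.** Without a fairness constraint, the optimal ratio is $\ln(U/L)+1$ (Zhou et al., 2008). We denote its reciprocal by
$$\alpha_0=\frac1{\ln(U/L)+1}.$$

## 3 Time Fairness

We state the fairness notion of Lechowicz et al. (2024, Def. 3.4) for deterministic algorithms.

**Definition 3.1 ($\alpha$-conditional time-independent fairness).** A deterministic algorithm is *$\alpha$-CTIF* if there are an interval $[a,b]\subseteq[0,1]$ of length $\alpha$ and a function $p:[L,U]\to\{0,1\}$ with the following property. On every instance, an item with $z_j+w_j\in[a,b]$ is accepted if and only if $p(v_j/w_j)=1$.

For $\alpha\in(0,1]$, let $\beta$ be the unique positive solution of
$$\alpha\beta L\,e^{\beta(1-\alpha)}=U. \tag{1}$$
Thus $\beta=U/L$ when $\alpha=1$. For $\alpha<1$, in terms of the Lambert function $W$,
$$\beta=\frac1{1-\alpha}\,W\!\left(\frac{U(1-\alpha)}{L\alpha}\right).$$

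**Theorem 3.2 (Lechowicz et al., 2024, Thms. 4.5 and 4.6).** *For every $\alpha\in[\alpha_0,1]$, the optimal competitive ratio of a deterministic $\alpha$-CTIF algorithm for OKP is $\beta$.*

The range of $\alpha$ is the one in which that paper works. Appendix B shows that it cannot be enlarged.

## 4 Online Fair Algorithms

Fix $\alpha\in[\alpha_0,1]$. We use two consequences of (1). First, its left side increases with $\beta$, and substituting $1/\alpha$ for $\beta$ gives $Le^{1/\alpha-1}\le U$. Hence
$$\alpha\beta\ge1.$$
Second, (1) gives two expressions for the exponential that appears in both bounds:
$$E(z):=Ue^{\beta(z-1)}=\alpha\beta L\,e^{\beta(z-\alpha)}.$$

### 4.1 Lower bound

At utilization $z$, the adversary will offer density $\varphi(z)$, and it will continue until the algorithm stops accepting. Since $\varphi$ is flat on the fair interval, the algorithm cannot stop inside that interval. Stopping anywhere else costs a factor of at least $\beta$.

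**Theorem 4.1.** *For every $\varepsilon>0$, every deterministic $\alpha$-CTIF algorithm has $\mathrm{CR}_\varepsilon(\mathrm{ALG})\ge\beta$.*

*Proof.* **The curve.** Let $[a,b]$ be the algorithm's fair interval, and set
$$\varphi(z)=\begin{cases}L\cosh\big(\beta\min\{z,a\}\big), & 0\le z<b,\\ E(z), & b\le z\le1.\end{cases}$$
Since $\alpha\beta\ge1$ and $\sinh t+\cosh t=e^t$,
$$\beta\int_0^b\varphi\;=\;L\sinh(\beta a)+\alpha\beta L\cosh(\beta a)\;\le\;\alpha\beta L\,e^{\beta a}\;=\;E(b). \tag{2}$$
In particular $L\cosh(\beta a)\le E(b)$, so $\varphi$ is non-decreasing, from $\varphi(0)=L$ to $\varphi(1)=U$. Moreover,
$$\beta\int_0^z\varphi\;\le\;\varphi(z)\qquad\text{for all } z\in[0,1]\setminus(a,b). \tag{3}$$
For $z\le a$, this says $\sinh(\beta z)\le\cosh(\beta z)$. For $z\ge b$, add $\beta\int_b^z\varphi=E(z)-E(b)$ to (2).

**The instance.** Fix $0<\delta<\min\{\varepsilon,1\}$. Choose points $0=t_0<\dots<t_k=1<t_{k+1}$ that include $a$ and $b$ and have gaps at most $\delta$. Whenever the utilization is $t_i$, offer an item of weight $t_{i+1}-t_i$ and density $\varphi(t_i)$. Stop once the items rejected at the current utilization have total weight at least $1$.

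At most $k$ items can be accepted, so this process defines a finite instance $\mathcal I$. Let $t_i$ be its final utilization. An offline solution can fill at least $1-\delta$ of the knapsack with the items rejected at $t_i$. The algorithm's value is a left Riemann sum of the non-decreasing function $\varphi$. Therefore
$$\mathrm{OPT}(\mathcal I)\ge(1-\delta)\,\varphi(t_i),\qquad \mathrm{ALG}(\mathcal I)\le\int_0^{t_i}\varphi. \tag{4}$$

Suppose that $a<t_i<b$. Then $a\le t_{i-1}$ and $t_{i+1}\le b$. The last accepted item and the rejected item after it thus have the same density, $\varphi(t_{i-1})=\varphi(t_i)$, and both have $z_j+w_j\in[a,b]$. This contradicts fairness.

So $t_i\notin(a,b)$, and (3) and (4) give $\mathrm{OPT}(\mathcal I)/\mathrm{ALG}(\mathcal I)\ge(1-\delta)\beta$. Let $\delta\to0$. ∎

### 4.2 Extended Constant Threshold

The algorithm $\mathrm{ECT}[\alpha]$ of Lechowicz et al. (2024) accepts item $j$ exactly when it fits and $v_j/w_j\ge\Psi(z_j)$, where
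$$\Psi(z)=\begin{cases}L,&0\le z\le\alpha,\\ E(z),&\alpha<z\le1.\end{cases}$$
The threshold $\Psi$ is non-decreasing because $E(\alpha)=\alpha\beta L\ge L$. Apart from its value at $\alpha$, it is the adversary's curve for $a=0$.

**Theorem 4.2.** *$\mathrm{ECT}[\alpha]$ is $\alpha$-CTIF. On every instance with weights at most $\varepsilon$,*
$$\mathrm{ECT}[\alpha](\mathcal I)\ge\left(\frac1\beta-2\varepsilon\right)\mathrm{OPT}(\mathcal I).$$
*In particular, it is $\beta$-competitive.*

*Proof.* Every item with $z_j+w_j\le\alpha$ is accepted, which proves fairness.

Put $q=1/\beta-2\varepsilon$, so $q<1$. The inequality is trivial if $q\le0$ or if no item is rejected, so assume otherwise. Let $z$ be the final utilization, and put $y=\min\{z+\varepsilon,1\}$ and $\lambda=E(y)$.

Consider any rejected item $j$. If it did not fit, then $y=1$ and $\lambda=U$. Otherwise its density is below $\Psi(z_j)$, which forces $\alpha<z_j\le y$. In both cases its density is at most $\lambda$, and $y\ge\alpha$. It follows that $\Psi\le\lambda$ on $[0,y]$, and that
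$$\int_0^y\Psi=\alpha L+\frac{E(y)-E(\alpha)}\beta=\frac\lambda\beta. \tag{5}$$

Split the value of each accepted item into *revenue* $w_j\Psi(z_j)$ and *surplus* $s_j=v_j-w_j\Psi(z_j)\ge0$. Set $s_j=0$ for rejected items, and let $R$ and $S$ be the total revenue and surplus. Every item satisfies $v_j\le\lambda w_j+s_j$. Summing over an optimal packing gives $\mathrm{OPT}(\mathcal I)\le\lambda+S$.

The revenue $R$ is a left Riemann sum for $\int_0^z\Psi$ with mesh at most $\varepsilon$. By monotonicity, it falls short of that integral by at most $\varepsilon(\Psi(z)-\Psi(0))\le\varepsilon\lambda$. Also $\int_z^y\Psi\le\varepsilon\lambda$. Thus (5) gives $R\ge q\lambda$, and
$$\mathrm{ECT}[\alpha](\mathcal I)=R+S\ge q(\lambda+S)\ge q\,\mathrm{OPT}(\mathcal I).\qquad∎$$

Theorems 4.1 and 4.2 together prove Theorem 3.2.

## 5 Conclusion

Both sides of the trade-off come from comparing a curve with its own integral. The lower bound uses little of the fairness definition. It needs only that, within a fixed interval of length $\alpha$, an accepted item is never followed immediately by a rejected item of the same density. This weaker promise therefore costs exactly as much as $\alpha$-CTIF. It would be interesting to find equally simple curves for algorithms that promise several flat stretches or that use predictions.

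## References

- M. Arsenis and R. Kleinberg. Individual fairness in prophet inequalities. *EC*, 2022.
- A. Eden, M. Feldman, A. Fiat, and K. Segal. An economics-based analysis of RANKING for online bipartite matching. *SOSA*, 2021. arXiv:1804.06637.
- M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. *SODA*, 2015. arXiv:1411.4916.
- A. Lechowicz, N. Christianson, J. Zuo, N. Bashir, M. Hajiesmaili, A. Wierman, and P. Shenoy. The online pause and resume problem: Optimal algorithms and an application to carbon-aware load shifting. arXiv:2303.17551, 2023.
- A. Lechowicz, R. Sengupta, B. Sun, S. Kamali, and M. Hajiesmaili. Time fairness in online knapsack problems. *ICLR*, 2024. arXiv:2305.13293.
- J. Lorenz, K. Panagiotou, and A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica*, 55(2), 2009.
- H. Sang, B. Sun, and X. Tan. Beyond a single optimal design: A dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651, 2026.
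- B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412, 2020.
- B. Sun, H. Nekouyan Jazi, X. Tan, and R. Boutaba. Static pricing for online selection problem and its variants. arXiv:2410.07378, 2024.
- Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

## A Related Work

Arsenis and Kleinberg (2022) introduced time-independent fairness for prophet inequalities. Its conditional version, the ratio $\beta$, and the algorithm ECT are all due to Lechowicz et al. (2024). That paper also treats randomized and learning-augmented algorithms, which we do not revisit.

The adversary of Lorenz et al. (2009), also used by Lechowicz et al. (2023), offers the optimal algorithm's own thresholds. Those thresholds suffice here when the fair interval starts at $0$. Our curve extends the method to any position of the interval. The inequality $\mathrm{OPT}\le\lambda+S$ in Theorem 4.2 is weak linear programming duality, and Sun et al. (2020) likewise take the final threshold as the dual price.

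Among later papers, Sun et al. (2024) study randomized static prices for online selection, and obtain the unconstrained lower bound $\ln(U/L)+1$ through Grönwall's inequality. Sang et al. (2026) mix static and dynamic prices in a model with convex production costs.

## B The Hypotheses of Theorem 3.2

**The range of $\alpha$.** Let $0<\alpha<\alpha_0$. The algorithm $\mathrm{ECT}[\alpha_0]$ is also $\alpha$-CTIF. The solution of (1) at $\alpha_0$ is $1/\alpha_0$, so by Theorem 4.2 this algorithm is $(\ln(U/L)+1)$-competitive.

On the other hand, $Le^{1/\alpha-1}>U$, so the solution $\beta$ of (1) at $\alpha$ satisfies $s:=\alpha\beta<1$. Taking logarithms in (1) gives
$$\beta=\ln(U/L)+s-\ln s>\ln(U/L)+1.$$
Hence $\beta$ is not a lower bound in this range. The original statement of the lower bound does not repeat the condition $\alpha\ge\alpha_0$ from its surrounding section, but it must be read with that condition.

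**Small weights.** Some error term in Theorem 4.2 is necessary. Take $\alpha=1$ and an integer $m\ge1/\varepsilon$. Offer small items of density $L$ and total weight $1-1/(2m)$, followed by $m$ items of density $U$ and weight $1/m$. Then $\mathrm{ECT}[1]$ earns less than $L$ while the optimum is $U$, so the ratio exceeds $\beta=U/L$. The original proof passes to the same small-weight limit when it replaces a sum by an integral.
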